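# Lower-Order Penalty Functions for Strongly Convex Quadratic Programs with Linear Equalities: Local Minimization Is Polynomial, and Smoothing Can Make It CLS-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lower-order penalty functions are usually smoothed before they are minimized. We show that this step can turn a polynomially solvable problem into a hard one. Fix a rational $k\in(0,1)$, let $f$ be a polynomial of degree at most three, and let the $h_i$ be affine. Given a starting point and a bound on its level set, our algorithm approximates within $\delta$ a strict local minimizer of $f+\rho\sum|h_i|^k$ that is no worse than the starting point. Its running time is polynomial in the encoding length and in $\log(1/\delta)$. The level set bound is automatic for strongly convex quadratics and for $L_2$–$L_k$ minimization. For $k\le1/2$, the result also covers the objective $[f-c]^k$, with $f$ a convex quadratic and $\min f>c$. In contrast, for $1/3<k<1$ and $\delta$ given in binary, finding a $\delta$-stationary point of the smoothing of Yang, Binh, Thang and Hoa is CLS-hard, even for a strongly convex quadratic $f$ and $h_i(x)=x_i$. With linear inequalities in place of equalities, the unsmoothed problem is also CLS-hard.

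## 1. Introduction

We begin with the constrained problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i=1,\dots,m,\quad x\in\mathbb R^n .$$

The exact penalty function of Zangwill [1] has the lower-order variants

$$F(x)=f_0(x)+\rho\sum_i\max\{0,g_i(x)\}^k,\qquad 0<k<1,\quad \rho>0. \tag{1}$$

Here $f_0=f$ or, following Rubinov and Yang [2], $f_0=[f-c]^k$. These functions are not Lipschitz continuous. The usual remedy, as for $k=1$ in [3], is smoothing. Yang, Binh, Thang and Hoa [4] replace $t^k$, for $t\ge0$, by

$$q_\sigma(t)=\begin{cases}\dfrac{2t^{3k}}{9\sigma^2},& t^k\le\sigma,\\[2mm] t^k+\dfrac\sigma3e^{1-t^k/\sigma}-\dfrac{10\sigma}9,& t^k\ge\sigma,\end{cases} \tag{2}$$

where $\sigma=\epsilon/(m\rho)$. The result is continuously differentiable for $k>1/3$, and they minimize it by a local descent method.

The premise of this approach is that smoothing makes local minimization easier. We examine that premise through the following problem.

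**(LM)** Given $x^0$ and $\delta>0$, compute a point within distance $\delta$ of a local minimizer $x^*$ with $F(x^*)\le F(x^0)$.

The last inequality is what a descent method guarantees. Without it, the problem is often trivial.

If the constraints are linear equalities $h_i(x)=a_i^Tx-b_i=0$, each written as two inequalities, then (1) becomes

$$F(x)=f_0(x)+\rho\sum_i|h_i(x)|^k. \tag{3}$$

The best known case is the $L_2$–$L_k$ function $\|Bx-y\|^2+\rho\sum|x_i|^k$ of sparse regression. Its global minimization is strongly NP-hard [5]. Ge, Jiang and Ye [6] showed that local minimizers are easy to find for the purely concave problem without the quadratic term.

With a smooth term present, Bian and Chen [7] obtained approximate stationary points in $O(\delta^{-2})$ iterations, and Bian, Chen and Ye [8] in $O(\delta^{-3/2})$ iterations. For linear inequalities, Liu, Ma, Dai and Zhang [9] proved a bound $O(\delta^{k-4})$. The closest work is that of Ge, He and He [10], who reach a $\delta$-KKT point of the $L_2$–$L_k$ function in $O(\log(1/\delta))$ iterations. The factors hidden in these bounds depend on the magnitudes of the data, and an approximate stationary point need not be near a local minimizer. To our knowledge, no polynomial-time algorithm for (LM) was known, even for $L_2$–$L_k$ minimization.

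We prove three results, for fixed rational $k$ and with $\delta$ given in binary.

* For $1/3<k<1$, (LM) is CLS-hard for the smoothing (2) of (3), even when $f$ is a strongly convex quadratic and $h_i(x)=x_i$ (Theorem 1).
* For $0<k<1$, (LM) is CLS-hard for (1) with a strongly convex quadratic $f$ and linear inequalities (Theorem 2).
* Given a bound on the initial level set, (LM) for (3) is solvable in polynomial time (Theorem 3, our main result). Here either $f_0$ is a polynomial of degree at most three and $0<k<1$, or $f_0=[f-c]^k$ with $f$ a convex quadratic, $\min f>c$ and $k\le1/2$.

The class CLS equals PPAD $\cap$ PLS and captures the general problem solved by gradient descent [11]. Its complete problems are not believed to have polynomial-time algorithms.

Theorem 3 rests on a dichotomy. Among points with the same signs of the $h_i$, either $F$ obeys the gradient inequality of a quasiconvex function, or a line leads downhill to a point where one more $h_i$ vanishes. Since $|t|^k$ has infinite slope at zero, that equality never has to be released. Smoothing removes this infinite slope.

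The idea of running a convex method until it exposes nonconvexity is due to Carmon, Duchi, Hinder and Sidford [12], and Hinder [13] used it with cutting planes. Our distinction between points that are nearly sparse, locally convex or locally nonconvex follows [10]. Ahmadi and Zhang [14] proved a related tractability result for local minimizers of cubic polynomials.

Section 2 develops the properties of (3) and proves the two hardness theorems. Section 3 gives the algorithm and its analysis. Section 4 contains three examples, and Section 5 concludes.

## 2. Nonlinear Penalty Functions and Their Smoothing

Throughout, $k\in(0,1)$ is a fixed rational number and all data are rational. A number has *polynomial size* if its encoding length is polynomial in that of the input, including $\delta$. In Lemmas 1–3, $F$ is the function (3) and one of the following holds.

* **(A)** $f_0$ is a polynomial of degree at most three.
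* **(B)** $f_0=[f-c]^k$, where $f$ is a convex quadratic, $\min f>c$ and $k\le1/2$.

**Definition 1.** The *cell* $C$ of a point $x$ is the set of points at which every $h_i$ has the same sign (positive, negative or zero) as at $x$. We write $E$ for its affine hull and $V$ for the direction space of $E$. An *exit* of $C$ is a point of $\overline C\setminus C$.

The cell of an exit lies in $\overline C$ and has smaller dimension than $C$. The function $F$ is smooth on $C$, and its derivatives are always taken within $E$. For $z\in C$ and $0\ne d\in V$, put

$$\varphi(t)=F(z+td),\qquad J=\{t:z+td\in C\}.$$

Then $J$ is an open interval containing $0$.

**Lemma 1.** *For every $\lambda\ge0$, the set $\{t\in J:\varphi''(t)>\lambda\}$ is an interval, possibly empty.*

**Proof.** Let $\varphi_0(t)=f_0(z+td)$. The set is $\{\varphi_0''>A\}$, where

$$A(t)=\lambda+\rho k(1-k)\sum_{i:\,a_i^Td\ne0}(a_i^Td)^2\,|h_i(z+td)|^{k-2}.$$

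Each $|h_i(z+td)|$ in this sum is positive and affine on $J$. In case (A), $\varphi_0''$ is affine and $A$ is convex, which proves the claim.

In case (B), the set is empty if $f$ is constant on the line. Otherwise $\varphi_0$ is a positive multiple of $(1+s^2)^k$, with $s$ a nonconstant affine function of $t$. Hence $\varphi_0''$ is a positive multiple of

$$(1+s^2)^{k-2}\bigl(1-(1-2k)s^2\bigr).$$

The set where this is positive is an interval, which settles the case $A\equiv0$. On that interval, $(\varphi_0'')^{1/(k-2)}$ is a positive multiple of

$$(1+s^2)\bigl(1-(1-2k)s^2\bigr)^{-1/(2-k)}.$$

Both factors are positive, even, convex and nondecreasing in $|s|$, so their product is convex. On the other hand, $A^{1/(k-2)}$ is concave, because a weighted power mean with negative exponent is concave on the positive orthant. The inequality $\varphi_0''>A$ thus says that a convex function is smaller than a concave one, and its solutions form an interval. ☐

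**Lemma 2.** *Let $\lambda,\nu\ge0$.*

*(i) If $\varphi''(0)\le2\lambda$, then $\varphi''\le2\lambda$ on all of $J$ on at least one side of $0$. On that side,*
$$\varphi(t)\le\varphi(0)+|\varphi'(0)|\,|t|+\lambda t^2.$$

*(ii) Suppose that $1\in J$, $\varphi'(0)\ge-\nu$ and $\varphi(1)<\varphi(0)-\nu$. Then either $\varphi(t)\le\varphi(0)+\nu|t|$ for all $t\le0$ in $J$, or $\varphi(t)\le\varphi(1)$ for all $t\ge1$ in $J$.*

**Proof.** (i) The interval $\{\varphi''>2\lambda\}$ does not contain $0$, so it misses one side of $0$. Integrate twice on that side.

(ii) The mean value theorem gives $s\in(0,1)$ with $\varphi'(s)<-\nu\le\varphi'(0)$, and then $s'\in(0,s)$ with $\varphi''(s')<0$. By Lemma 1, $\varphi$ is concave on one whole side of $s'$.

If this is the left side, then $\varphi(t)\le\varphi(0)+\varphi'(0)t\le\varphi(0)+\nu|t|$ for $t\le0$. If it is the right side, then $\varphi'(t)\le\varphi'(s)<0$ for $t\ge s$. ☐

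The next fact is standard for $L_2$–$L_k$ minimization (see, e.g., [15]).

**Lemma 3.** *If $x^*\in C$ is a strict local minimizer of $F$ on $E$, then it is a strict local minimizer of $F$ on $\mathbb R^n$.*

**Proof.** Write a point near $x^*$ as $y+v$, with $y\in E$ and $v\perp V$. The vectors $a_i$ with $h_i(x^*)=0$ span $V^\perp$, and all other terms of $F$ are Lipschitz near $x^*$. Therefore

$$F(y+v)\ge F(y)-K_1\|v\|+K_2\|v\|^k$$

for some $K_1,K_2>0$. The claim follows because $k<1$. ☐

We now turn to the hardness results.

**Definition 2.** Let $p$ be a quadratic polynomial. A point $x\in[-1,1]^n$ is a *$\xi$-KKT point* of $p$ if $\partial_ip(x)\le\xi$ whenever $x_i>-1$, and $\partial_ip(x)\ge-\xi$ whenever $x_i<1$.

**Lemma 4** (Fearnley, Goldberg, Hollender and Savani [16])**.** *Finding a $\xi$-KKT point of a quadratic polynomial, with $\xi\in(0,1)$ given in binary, is CLS-hard.*

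The exact and approximate forms of this result are equivalent. Indeed, fix the coordinates of an approximate point that equal $\pm1$, and minimize $\xi\ge0$ subject to the corresponding linear inequalities. The optimal value has polynomial size, so it is zero if the original $\xi$ was small enough.

In both reductions, $P\ge1$ is an integer that bounds $\|\nabla p(0)\|_\infty$ and the absolute row sums of $\nabla^2p$. Constants in $O(\cdot)$ depend only on $k$. The following lemma passes from $f$ to an objective of the form $[f-c]^k$.

**Lemma 5.** *Let $N$ and $N^{1/k}$ be positive integers, and put $\Gamma(s)=N(1+s/(kN))^k-N$ for $s\ge0$. Then*

$$0\le\Gamma(s)\le s,\qquad 0\le1-\Gamma'(s)\le s/(kN),$$

*and $\Gamma(s)\le U\le N$ implies $s\le2^{1/k}U$. Moreover, $\Gamma(f)+N=[\hat f-c]^k$, where $\hat f=N^{1/k}f/(kN)$ and $c=-N^{1/k}$.*

**Proof.** We have $\Gamma(0)=0$ and $1\ge\Gamma'(s)\ge(1+s/(kN))^{-1}$. If $\Gamma(s)\le U\le N$, then

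$$s\le kN\bigl[(1+U/N)^{1/k}-1\bigr]\le2^{1/k}U.$$

The last identity follows by substitution. ☐

**Theorem 1.** *Let $1/3<k<1$, and fix $\rho,\sigma>0$ with $\rho$, $\sigma$ and $\sigma^{1/k}$ rational. For a strongly convex quadratic $f$, put*

$$F_\sigma(z)=f_0(z)+\rho\sum_i q_\sigma(|z_i|).$$

*(i) If $f_0=f$, it is CLS-hard to find $z$ with $\|\nabla F_\sigma(z)\|\le\delta$.*

*(ii) If $f_0=[f-c]^k$ with $\min f>c$, it is CLS-hard to find such a $z$ with $F_\sigma(z)\le F_\sigma(0)+1$.*

*In both cases, (LM) is CLS-hard for $F_\sigma$.*

**Proof.** (i) Since $q_\sigma(\sigma^{1/k}t)=\sigma q_1(t)$, rescaling $z$, $f$ and $\delta$ reduces the claim to $\rho=\sigma=1$.

Put $Q(t)=q_1(|t|)$. Then $|Q'|\le1$, and $Q'$ is Hölder continuous with exponent $\beta=\min\{1,3k-1\}$. For $t>1$,

$$Q''(t)=kt^{k-2}\Bigl[\tfrac13e^{1-t^k}(kt^k+1-k)-(1-k)\Bigr].$$

Thus $Q''(1+)=k^2-2k/3$, while $Q''(1-)=2k^2-2k/3$. Also, $Q''(t_0)<0$ for some integer $t_0\ge2$. Fix a positive integer $r$ such that

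$$\kappa=-2Q''(1+)-2rQ''(t_0)>0.$$

*(1) A penalty for the interval $[-1,1]$.* For rational $0<\zeta\le\min\{1/6,\kappa/2\}$, compute a rational $\kappa_\zeta$ within $\zeta$ of $\kappa$, and define

$$\psi_\zeta(t)=\frac{Q(1+\zeta(1+t))+Q(1+\zeta(1-t))+rQ(t_0+\zeta t)+rQ(t_0-\zeta t)}{\zeta^2}+\frac{\kappa_\zeta t^2}2 .$$

Let $\pi$ be the projection onto $[-1,1]$, applied coordinatewise to vectors. For $|s|\le1/2$,

$$Q'(1+s)=Q'(1)+Q''(1+)s+k^2\min\{s,0\}+O(s^2).$$

Combining this with Taylor's formula at $t_0$ gives

$$\psi_\zeta'(t)=k^2(t-\pi(t))+O\bigl(\zeta(1+|t|)^2\bigr)\qquad\text{if }\zeta(1+|t|)\le\tfrac12. \tag{4}$$

For all $t$ we also have $|\psi_\zeta'(t)-\kappa_\zeta t|\le(2+2r)/\zeta$. Hence there is an integer $D\ge3$, depending only on $k$, such that for $|t|\ge2$,

$$\frac{\psi_\zeta'(t)}t\ge\begin{cases}k^2/4,&\zeta|t|\le1/D,\\ -(2+2r)D,&1/D<\zeta|t|<D,\\ \kappa/4,&\zeta|t|\ge D.\end{cases}$$

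Put $\zeta_j=\zeta D^{-2j}$ and $\Psi=\sum_{j=0}^S\psi_{\zeta_j}$. For each $t$, at most one $j$ falls in the middle case. For a large enough constant $S$, we therefore have

$$\frac{\Psi'(t)}t\ge1\quad(|t|\ge2),\qquad \Psi'(t)=(S+1)k^2(t-\pi(t))+O(\zeta)\quad(|t|\le2). \tag{5}$$

*(2) Stationary points give KKT points.* Given $p$ and $\xi$, let $G(x)=p(x)+W\sum_i\Psi(x_i)$. Choose an integer

$$W>\max\{2P/\kappa,\ 2P(3P+1)/(k^2\xi)\}.$$

Then choose $\zeta$ so that $W$ times the error term in (5) is at most $\xi/4$.

Suppose that $\|\nabla G(x)\|_\infty\le\xi/4$. If $\|x\|_\infty\ge2$, then (5), applied to a largest coordinate, gives $W\|x\|_\infty\le P(1+\|x\|_\infty)+1$, which is impossible. Hence $\|x\|_\infty<2$, and

$$\bigl|\partial_ip(x)+W(S+1)k^2(x_i-\pi(x_i))\bigr|\le\xi/2\qquad\text{for all }i.$$

It follows that $\|x-\pi(x)\|_\infty\le(3P+1)/(Wk^2)\le\xi/(2P)$. If $\pi(x_i)>-1$, then $x_i-\pi(x_i)\ge0$, and so $\partial_ip(\pi(x))\le\xi$. The other condition is symmetric. Thus $\pi(x)$ is a $\xi$-KKT point.

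*(3) Reduction to the stated form.* By repeating each term $D^{4j}$ or $rD^{4j}$ times, we can write

$$\frac{\zeta^2}WG(x)=\tilde f(x)+\sum_{i=1}^mQ\bigl((Bx+b)_i\bigr).$$

Here $m=O(n)$, the entries of $B$ lie in $[-1,1]$, and $\tilde f$ is a strongly convex quadratic because $W\kappa/2>P$. For an integer $\Omega\ge1$, define

$$f(z)=\min_x\bigl\{\tilde f(x)+\Omega\|z-Bx-b\|^2\bigr\}.$$

This is a rational, strongly convex quadratic. At the minimizer $x=x(z)$,

$$\nabla f(z)=2\Omega(z-Bx-b),\qquad\nabla\tilde f(x)=B^T\nabla f(z).$$

Let $Q'$ act coordinatewise, and suppose that $\|\nabla f(z)+Q'(z)\|\le\delta\le1$. Then $\|z-Bx-b\|_\infty\le1/\Omega$, and

$$\frac{\zeta^2}W\|\nabla G(x)\|_\infty=\bigl\|B^T\bigl(\nabla f(z)+Q'(Bx+b)\bigr)\bigr\|_\infty\le m\bigl(\delta+O(\Omega^{-\beta})\bigr).$$

Numbers $\delta$ and $\Omega$ of polynomial size make this at most $\zeta^2\xi/(4W)$. Lemma 4 now proves (i).

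(ii) Take an instance from (i), add a constant so that $f\ge0$, and replace $f$ by $\Gamma(f)+N$ with $N\ge f(0)+1$. By Lemma 5, the level condition gives $f(z)\le2^{1/k}(f(0)+1)$. This bounds $\|\nabla f(z)\|$ independently of $N$. For a large $N$ of polynomial size, the old and new gradients therefore differ by at most $\delta/2$ at $z$. A solution of (ii) with accuracy $\delta/2$ then solves (i).

Finally, $\nabla F_\sigma$ is Hölder continuous near the level set of $0$, with a constant of polynomial size. A sufficiently accurate solution of (LM) with $x^0=0$ thus solves (i) or (ii). ☐

**Theorem 2.** *Let $0<k<1$. Problem (LM) for the function (1) is CLS-hard, even if $\rho=1$, $f$ is a strongly convex quadratic, and the $g_i$ are affine with a strictly feasible point. This holds both for $f_0=f$ and for $f_0=[f-c]^k$ with $\min f>c$.*

**Proof.** Given $p$, choose an integer $\mu\ge1$ such that $p(x)+k(1-k)\mu^2\|x\|^2$ is strongly convex. Add a constant to $p$ so that this function is nonnegative. Choose a large integer $H$ with $H^{k/2}$ an integer, and put $\zeta=\mu H^{-k/2}\le1/6$. In the variables $(x,s)\in\mathbb R^{n+1}$, let

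$$f(x,s)=p(x)+k(1-k)\mu^2\|x\|^2+\Omega s^2,$$

with the constraints

$$W(\pm x_i-1)\le0,\qquad H(1\pm\zeta x_i-s)\le0,\qquad i=1,\dots,n.$$

The point $(0,2)$ is strictly feasible.

Start at $(0,0)$. The number $U=p(0)+2nH^k$ does not depend on $W$ or $\Omega$. On the initial level set, $f$ and each penalty term are at most $2^{1/k}U$. By Lemma 5, this remains true when $f_0=\Gamma(f)+N$ with $N\ge U$. We may therefore choose $W$ and $\Omega$ so that $|s|\le\zeta$ and $\|x\|_\infty\le1+\zeta$ on that set.

Let $G$ be the function (1) without the terms containing $W$. It is smooth near the level set. There, for $f_0=f$,

$$\partial_iG=\partial_ip+2k(1-k)\mu^2x_i+kH^k\zeta\bigl[(1+\zeta x_i-s)^{k-1}-(1-\zeta x_i-s)^{k-1}\bigr].$$

Since $H^k\zeta^2=\mu^2$, the mean value theorem gives $\partial_iG=\partial_ip+O(\mu^2\zeta)$. The same estimate holds for $f_0=\Gamma(f)+N$ when $N$ is large.

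Let $(x^*,s^*)$ be a local minimizer in the level set. If $x_i^*>-1$, a small decrease of $x_i$ does not increase the omitted terms, so $\partial_iG(x^*,s^*)\le0$. Similarly, $\partial_iG(x^*,s^*)\ge0$ if $x_i^*<1$.

Given $\tilde x$ within $\zeta$ of $x^*$, replace each coordinate $\tilde x_i\ge1-\zeta$ by $1$, and each $\tilde x_i\le-1+\zeta$ by $-1$. The resulting point is within $2\zeta$ of $x^*$ in each coordinate, and it is an $O((\mu^2+P)\zeta)$-KKT point. Parameters of polynomial size make this error at most $\xi$, and Lemma 4 applies. ☐

## 3. Algorithm

We return to the function (3), under (A) or (B). The input includes an integer $R\ge1$ with the following property.

**(H)** Every point $x$ in the closure of the cell of $x^0$ with $F(x)\le F(x^0)+1$ satisfies $\|x\|\le R$.

We use the central-cut ellipsoid method in the following form.

**Lemma 6** (Grötschel, Lovász and Schrijver [17, Theorem 3.2.1 and its proof])**.** *Given $n$, $R$ and $\tau\in(0,1)$, there is a procedure that asks rational queries $y_j\in\mathbb R^n$ and receives arbitrary nonzero rational answers $u_j$. When it ends, the set*

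$$\{x:\|x\|\le2R,\ \ u_j^T(x-y_j)\le0\text{ for all }j\}$$

*has volume less than $(\tau/n)^n$, and so contains no ball of radius $\tau$. The number and encoding lengths of the queries are polynomial in $n$, $\log R$ and $\log(1/\tau)$. The running time is polynomial in these quantities and the lengths of the answers.*

Fix an integer $M\ge1$ of polynomial size with the following properties.

* On the ball $\|x\|\le4R$, we have $\|\nabla^2f_0\|\le M$ and $|F(x)-F(y)|\le M\|x-y\|^k$.
* We have $\|a_i\|\le M$, and for every cell the orthogonal projection of $a_i$ onto $V$ is zero or has norm at least $1/M$.

Such an $M$ can be computed from the encoding length, using Cramer's rule for the last property. In case (B), we use that the positive rational number $\min f-c$ has polynomial size.

For a tolerance $\theta\in(0,1)$, choose $\gamma>0$ with $M(2M\gamma)^k\le\theta$.

**Definition 3.** For a cell $C$, let $I_C$ index the functions $h_i$ that are nonconstant on $C$, and put

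$$C_\gamma=\{x\in C:\|x\|\le4R,\ \ |h_i(x)|\ge\gamma\text{ for all }i\in I_C\}.$$

A point $z\in C$ is *shallow* if $|h_i(z)|\le2\gamma$ for some $i\in I_C$. To *snap* a shallow point, move it parallel to the projection of this $a_i$ onto $V$, decreasing $|h_i|$, until an exit is reached.

The sets $C_\gamma$ are convex. Choose $\Lambda\ge2M/\gamma$ bounding the first three derivatives of $F$ on $C_{\gamma/2}$, for every cell $C$. If $z\in C_\gamma$ and $\|z\|\le R$, the ball in $E$ of radius $1/\Lambda$ about $z$ lies in $C_{\gamma/2}$. Set

$$\lambda=\frac\theta{18R^2},\qquad\eta=\frac{\lambda^2}{18\Lambda},\qquad g=\frac{\eta^2}{8\Lambda^2},\qquad\tau\le\frac{\theta g}{108R^3\Lambda^2},\qquad \omega=\tau^2, \tag{6}$$

where $\tau$ is a power of $1/2$. All these numbers can be taken of polynomial size when $\theta$ is.

Let $\tilde F$ be a fixed rational approximation of $F$ with error at most $\omega$. At rational points of the ball $\|x\|\le4R$, it is computable in polynomial time. The *best exit* on a finite family of lines is one with least $\tilde F$ among the exits of norm at most $R$ on those lines.

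**Algorithm 1: Local minimization of the function (3)**

**Step 1.** Begin a *phase* at the current point $x$, with cell $C$. If $x$ is shallow, snap it and repeat Step 1. Otherwise, round $x$ to a fixed precision and project it onto $E$, obtaining $z$ with $\|z-x\|\le\omega/\Lambda$. Start the procedure of Lemma 6, with an empty list of recorded points.

**Step 2.** If the procedure has ended, go to Step 5. Otherwise take its next query $y$. If $\|y\|>2R$, answer $y$ and repeat Step 2.

If $\|y\|\le2R$, let $\bar y$ be its projection onto $E$, and put $z(t)=z+t(\bar y-z)$. Call $t$ *good* if $z(t)\in C_\gamma$ and $\tilde F(z(t))\le\tilde F(z)$. If $1$ is good, put $t=1$. Otherwise use bisection on $[0,1]$ to find a good $t$ such that $t+\tau$ is not good. Replace $z$ by $z(t)$.

**Step 3.** If $z$ is shallow, snap it, call the result $x$, and go to Step 1. Otherwise compute a rational $u\in V$ with $\|u-\nabla F(z)\|\le\omega$. If $\|u\|>\eta$, record $z$, answer $u$, and go to Step 2. If $\|u\|\le\eta$, go to Step 4.

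**Step 4.** Compute a symmetric rational approximation of $\nabla^2F(z)$ on $V$ with error at most $\lambda/2$. Test by Gaussian elimination whether it is at least $\frac32\lambda I$ on $V$. If so, stop and return $z$. Otherwise the test gives a rational $d\in V$ with $d^T\nabla^2F(z)d<2\lambda\|d\|^2$. Let $x$ be the best exit on $z+\mathbb Rd$, and go to Step 1.

**Step 5.** Using the last recorded point $z$ and its vector $u$, put $w=z-u/(2\Lambda^2)$. Let $x$ be the best exit on the lines joining $w$ to the recorded points, and go to Step 1.

**Lemma 7.** *Suppose that a phase begins at a point $x$ in the closure of the cell of $x^0$, and that $F(x)+2\theta\le F(x^0)+1$. Then the phase is well defined, and one of the following occurs.*

*(i) It returns a point $z\in C$ within distance $\theta$ of a strict local minimizer $x^*\in C$ of $F$, with $F(x^*)\le F(z)\le F(x)+2\theta$.*

*(ii) It produces an exit $x'$ with $F(x')\le F(x)+2\theta$.*

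**Proof.** Rounding gives a point of $C_\gamma$ and increases $F$ by at most $\omega$. Afterwards, $\tilde F(z)$ never increases. Hence every $z$ in the phase satisfies

$$F(z)\le F(x)+3\omega,\qquad\|z\|\le R. \tag{7}$$

A snap has length at most $2M\gamma$ and increases $F$ by at most $\theta$. Since $5\omega\le\theta$, it gives (ii).

We will use the following observation twice. Suppose that a ray in $E$ starts at $v\in C$, with $\|v\|\le R$. Suppose also that

$$F\le F(x)+3\omega+\theta \tag{8}$$

at all points of the ray that lie in $C$ within distance $3R$ of $v$. By (H), the ray reaches an exit within distance $2R$. By continuity, this exit satisfies (8) and has norm at most $R$. The best exit on any family of lines containing the ray therefore exists, and its value is at most $F(x)+5\omega+\theta\le F(x)+2\theta$.

*(1) The algorithm stops in Step 4.* Here $\|\nabla F(z)\|\le2\eta$ and $\nabla^2F(z)\succeq\lambda I$ on $V$. Put

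$$r_0=\lambda/(2\Lambda)=9\eta/\lambda\le\theta.$$

On the ball in $E$ of radius $r_0$ about $z$, the Hessian is at least $\frac12\lambda I$. On the boundary of this ball,

$$F-F(z)\ge-2\eta r_0+\lambda r_0^2/4>0.$$

Thus $F$ has a unique minimizer on the ball, and it is an interior point. Lemma 3 gives (i).

*(2) Step 4 produces a direction.* For the analysis, normalize $d$ to unit length. By Lemma 2(i), on one of the two rays from $z$ we have, within $C$ and up to distance $3R$,

$$F\le F(z)+6R\eta+9R^2\lambda\le F(z)+\theta.$$

This implies (8), and so (ii) holds.

*(3) The phase reaches Step 5.* We first show that every recorded point $z$ and its projected query $\bar y$ satisfy

$$\nabla F(z)^T(\bar y-z)\ge-2\tau-9R^2\Lambda\tau. \tag{9}$$

This is trivial if $t=1$ in Step 2. Otherwise let $\psi(s)=F(z(s))$, with the parametrization used in that step. The segment has length at most $3R$. The recorded point is not shallow and $3RM\tau\le\gamma$, so $z(s)\in C_\gamma$ for $t\le s\le t+\tau$.

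Consequently, $t+\tau$ fails to be good because of its value, and $\psi(t+\tau)-\psi(t)\ge-2\omega$. Since $|\psi''|\le9R^2\Lambda$ on this interval, the mean value theorem gives

$$\psi'(t)\ge-2\tau-9R^2\Lambda\tau.$$

The left side of (9) equals $(1-t)\psi'(t)$, which proves (9).

The halfspaces arising from queries with $\|y\|>2R$ contain the whole ball of radius $2R$. By Lemma 6, at least one point has therefore been recorded. At the last one, $\eta<\|u\|\le2\Lambda$ and $\nabla F(z)^Tu\ge\|u\|^2/2$. Hence $w\in C_{\gamma/2}$, and

$$F(w)\le F(z)-\frac{\|u\|^2}{4\Lambda^2}+\frac{\|u\|^2}{8\Lambda^3}\le F(z)-g. \tag{10}$$

Because $\tilde F$ is nonincreasing along the recorded points, *every* recorded $z$ satisfies

$$F(w)\le F(z)+2\omega-g\le F(z)-g/2,\qquad\|w-z\|\ge g/(2\Lambda). \tag{11}$$

By (H), $\|w\|\le R$. By Lemma 6, some point of the ball of radius $\tau$ about $w$ violates one of the halfspaces. That halfspace must belong to a recorded point $z$, with query $y$ and answer $u\in V$. Therefore

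$$u^T(w-\bar y)=u^T(w-y)\ge-2\Lambda\tau.$$

Using $\|w-\bar y\|\le3R$ and (9), we obtain

$$\nabla F(z)^T(w-z)\ge-2\Lambda\tau-3R\omega-2\tau-9R^2\Lambda\tau\ge-\nu,$$

where

$$\nu=18R^2\Lambda\tau\le\frac{\theta g}{6R\Lambda}<\frac g2.$$

Together with (11), this permits us to apply Lemma 2(ii) with $d=w-z$.

In the second alternative of that lemma, $F\le F(w)$ on the ray beyond $w$, as long as it stays in $C$. In the first alternative, consider the ray from $z$ pointing away from $w$. By (11), its points within distance $3R$ have $|t|\le6R\Lambda/g$, so those in $C$ satisfy $F\le F(z)+\theta$. Either way (8) holds, and (ii) follows. ☐

**Theorem 3.** *Fix a rational $k\in(0,1)$, and let $F$ be the function (3) under (A) or (B). Given $x^0$, $\delta\in(0,1)$ and $R$ satisfying (H), one can compute a rational point $z$ such that $F$ has a strict local minimizer $x^*$ with*

$$\|z-x^*\|\le\delta,\qquad F(x^*)\le F(x^0),\qquad\operatorname{sign}h_i(z)=\operatorname{sign}h_i(x^*)\ \text{ for all }i.$$

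*The number of bit operations is polynomial in the encoding lengths of the data, $x^0$, $R$ and $\delta$.*

**Proof.** *(1) Running time of Algorithm 1.* Each phase that does not stop lowers the dimension of the cell. In dimension zero, the tests leading to a stop hold trivially. There are thus at most $n+1$ phases, each with polynomially many queries and evaluations.

An update in Step 2 multiplies a common denominator of $z$ by the denominators of $t$ and $\bar y$. Encoding lengths therefore grow only additively within a phase, and the resulting exit has polynomial size. Each snap applies an affine map of polynomial size, and there are at most $n$ snaps. The rounding in Step 1 resets the encoding length before the next run of the ellipsoid procedure. Algorithm 1 thus takes polynomial time when $\theta$ has polynomial size.

*(2) An initial decrease.* Lemma 7 permits a small increase in each phase. To pay for these increases, we first either finish or obtain a definite decrease.

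Let $\gamma_0$ be the minimum of $1$ and the nonzero numbers $|h_i(x^0)|$. Choose $0<\gamma_1\le\gamma_0/M$ of polynomial size such that

$$\rho k(1-k)\bigl(\gamma_0/(2R)\bigr)^k\gamma_1^{k-2}\ge M+1. \tag{12}$$

Take $\theta=\min\{\delta,\gamma_1^2/8\}$. Then $2\gamma\le\theta<\gamma_0$, so $x^0$ is not shallow. Apply the tests of Steps 3 and 4 directly at $z=x^0$.

If $\|u\|>\eta$, then (10) gives a point $x^1=w$ with $F(x^1)\le F(x^0)-g$. If Step 4 stops, part (1) of the proof of Lemma 7 establishes the theorem with $z=x^0$.

In the remaining case, orient the unit vector $d$ so that $\varphi''\le2\lambda$ for $t\ge0$. The ray reaches an exit at a distance $T\le2R$, where some $h_i$ with $i\in I_C$ vanishes. Then

$$T\ge\gamma_0/M\ge\gamma_1,\qquad|a_i^Td|\ge\gamma_0/(2R).$$

The $i$-th penalty term on the ray is $\rho|a_i^Td|^k(T-t)^k$, and all other penalty terms are concave. By (12), $\varphi''(t)\le-1$ for $T-\gamma_1\le t<T$. Integrating twice gives

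$$\varphi(T)\le F(x^0)+2\eta T+\lambda T^2-\gamma_1^2/2\le F(x^0)+\theta-\gamma_1^2/2.$$

The best exit $x^1$ has value at most $\varphi(T)+2\omega\le F(x^0)-\gamma_1^2/4$.

*(3) Completion.* We now have a point $x^1$ in the closure of the cell of $x^0$ with $F(x^1)\le F(x^0)-\Delta$. Here $\Delta>0$ is known and has polynomial size. Run Algorithm 1 from $x^1$ with the new tolerance

$$\theta=\min\{\delta,\Delta\}/(2n+2).$$

Lemma 7 applies to every phase, and the total increase is at most $\Delta$. The returned point has all the stated properties. ☐

**Corollary 1.** *Under (A) or (B), problem (LM) for the function (3) is solvable in polynomial time, without a given bound $R$, in each of the following cases:*

*(i) $f$ is a strongly convex quadratic;*

*(ii) $f_0\ge0$ and the $a_i$ span $\mathbb R^n$;*

*(iii) the cell of $x^0$ is bounded.*

*In particular, this holds for every $L_2$–$L_k$ function, with no assumption on its matrix.*

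**Proof.** In case (i), strong convexity bounds the level set. In case (ii), the level condition bounds every $|h_i(x)|$, and hence $\|x\|$. In case (iii), Cramer's rule bounds the vertices of the closed cell. Each argument gives a computable $R$ of polynomial size. ☐

## 4. Examples

The following examples can be checked by hand.

**Example 1.** Let $k=1/2$ and $F(x)=(x-5)^2+8|x|^{1/2}$. The local minimizers are $0$ and $4$, with values $25$ and $17$. For $x^0=5$ we have $F(x^0)=8\sqrt5<18$. The condition $F(x^*)\le F(x^0)$ therefore excludes the trivial minimizer $0$.

**Example 2.** Let $F(x)=(x-3)^2+8|x|^{1/2}$. Then

$$F'(1)=F''(1)=0,\qquad F'''(1)=3.$$

The point $1$ satisfies the first- and second-order necessary conditions exactly, but it is not a local minimizer. Step 4 detects the small curvature and moves to the exit $0$. This lowers the value from $12$ to $9$.

**Example 3.** The restriction $k\le1/2$ cannot simply be dropped from case (B) of Lemma 1. Let

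$$F(x)=(1+x^2)^{3/4}+4096\,|x+256|^{3/4}.$$

For $x>-256$,

$$F''(x)=\tfrac32(1+x^2)^{-5/4}(1+x^2/2)-768(x+256)^{-5/4}.$$

This is positive at $0$, negative at $256$, and positive again for large $x$.

## 5. Conclusions

For a strongly convex quadratic objective and linear equalities, the nonsmooth function $f+\rho\sum|h_i|^k$ can be locally minimized in polynomial time, without exceeding a given starting value. This holds for every fixed rational $k\in(0,1)$, and it extends to all $L_2$–$L_k$ functions. For $1/3<k<1$, the smoothing of [4] makes the same task CLS-hard. For the objective $[f-c]^k$ used in [4], the two results together give this separation when $1/3<k\le1/2$. With linear inequalities, the task is CLS-hard even without smoothing.

The hardness results concern high accuracy. The instances in Theorem 1 are scaled to the smoothing parameter, so that theorem does not say that every smoothing parameter is bad for a given instance. Algorithm 1 relies on the ellipsoid method, and we make no claim about its practical speed. The complexity of (LM) for (3) with objective $[f-c]^k$ and $1/2<k<1$ is left open.
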